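\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Penalized Euclidean distance over convex sets]{Penalized Euclidean Distance Attains the Minimax Prediction Rate over Every Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear regression with independent Gaussian errors of equal variance. For every design matrix and every convex set of coefficient vectors, there is a convex penalty for which the penalized Euclidean distance estimator attains the minimax prediction risk up to a universal constant, at all noise levels simultaneously. The penalty depends only on the design and the set. A norm penalty gives the same rate with high probability, and also adapts to the radius of the set, provided that the minimax risk lies between $\sigma^2$ and a small multiple of $n\sigma^2$. The main ingredient is a structure theorem: a convex set with local entropy $D$ at scale $r$ lies within distance $25r$ of $e^{O(D)}$ translates of one subspace of dimension $O(D)$. Convexity of the set matters, since for some star-shaped sets every convex penalty loses a factor of order $n$. These are existence results, and we do not claim that the penalty can be evaluated efficiently.
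\end{abstract}

\noindent{\small {\it Keywords:} Convex penalty; Euclidean distance; Local entropy; Minimax risk; Pivotal recovery; Prediction.}

\section{Introduction}

Prior knowledge about a regression vector often takes the form of a convex constraint. Examples are bounds on its $\ell_1$ or $\ell_2$ norm, smoothness and monotonicity. The usual way to exploit such knowledge is to add a convex penalty to a measure of fit. If fit is measured by the Euclidean distance rather than its square, the penalty can sometimes be chosen without knowing the noise level. \citet{Belloni} established this pivotal recovery property for the Square Root Lasso. \citet{VDD} proposed to keep the distance and change the penalty, in order to handle correlated designs with weak signal and strong noise. Pivotal bounds are also available for weakly decomposable norms \citep{Stucky} and for the sorted $\ell_1$ norm \citep{Derumigny}. Each of these results concerns penalties of a prescribed form, and its strength depends on a compatibility constant or a restricted eigenvalue of the design.

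We ask how far the method can go if the penalty is chosen freely. Given a design and a convex set of signals, is there always a convex penalty that is both pivotal and minimax?

The obvious choice, the constraint itself, does not work: constrained least squares can exceed the minimax risk by a factor of order $\sqrt n$ \citep{Zhang,Chatterjee}. See \citet{PN} and \citet{PZ} for further analysis of this gap. \citet{Chatterjee} asked for a general estimator that is minimax up to a universal constant. \citet{Neykov23} found one, building on \citet{LeCam}, \citet{Birge} and \citet{YB}. It descends an infinite tree of packing sets, and for bounded sets it does not use the noise level. Efficient, nearly minimax procedures are known for particular classes, such as $\ell_1$ balls under any design \citep{Zhang}, certain type-2 bodies \citep{Neykov25} and symmetric norm balls \citep{Neykov26}. We know of no earlier result showing that a convex penalty achieves a universal constant for every convex set, even at a single known noise level.

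Our main result, Theorem \ref{main}, answers the question positively for prediction loss and Gaussian errors. One convex penalty is minimax up to a universal constant at every noise level. There is no condition on the design or on $n$ and $p$, and the set need not be bounded or symmetric. The proof has two parts. First we show that, at each scale, a convex set is close to a small number of translates of a single subspace of small dimension (Theorem \ref{structure}). This also gives a new formula for the minimax rate. We then use optimal transport to turn the resulting list of subspaces into a norm.

\section{Penalized Euclidean distance}

\subsection{Notation}
We observe
\[
Y=X\beta^*+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),
\]
where $X$ is a fixed $n\times p$ matrix and $\beta^*$ belongs to a non-empty convex set $\mathcal B\subset\R^p$. Put $\theta=X\beta^*$ and $K=X\mathcal B$. Let $V$ be the column space of $X$, $d$ its dimension and $P$ the orthogonal projection onto it. The choice $X=I_n$ gives the Gaussian sequence model with an arbitrary convex set $K$. The minimax prediction risk is
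\[
R_K(\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in K}\ \EE\|\hat\theta-\theta\|^2 .
\]
The estimators in this infimum are allowed to depend on $\sigma$.

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. For a subspace $E$, the orthogonal projections onto $E$ and $E^\perp$ are $P_E$ and $P_E^\perp$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. Numbered constants are universal and fixed.

\subsection{The objective function}
For a convex function $J:V\to[0,\infty]$, a penalized Euclidean distance estimator is any
\begin{equation}\label{obj}
\hat\beta\in\arg\min_{\beta\in\R^p}\ \big\{\|Y-X\beta\|+J(X\beta)\big\}.
\end{equation}
Equivalently, $\hat\theta=X\hat\beta$ minimizes $\|Y-t\|+J(t)$ over $t\in V$. Subdifferentials of functions on $V$ are taken in $V$.

\citet{VDD} use a multiple of $(\|\beta\|_1\|\beta\|)^{1/2}$ as the penalty. Contrary to their Lemma 1, this function is not convex when $p\ge4$: at $(1,s,s,s,0,\dots,0)$ it equals $1+\frac32s-\frac38s^2+O(s^3)$ as $s\downarrow0$. We adopt their form of objective function but do not use their theorems.

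\subsection{Local entropy}
A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. We define the local entropy of $K$ at scale $r>0$ by
\[
H_K(r)=\max\big\{\log|T|:\ T\subset K\text{ is $r$-separated and }\diam T\le4r\big\}.
\]
If $K$ is convex and $H_K(r)<\log2$, then $H_K(r)=0$ and $\diam K\le r$.

\begin{lemma}\label{entropy}
Let $K$ be a non-empty convex set.
\begin{enumerate}
\item[(a)] $H_K$ is non-increasing.
\item[(b)] If $T\subset K$ is finite and $r$-separated, then
$\log|T|\le\sum_{j\ge0:\,2^jr\le\diam T}H_K(2^jr)$. This part does not need convexity.
\item[(c)] If $A$ is a linear map of operator norm at most one, then $H_{AK}(2r)\le5H_K(r)$.
\item[(d)] $H_{K-K}(12r)\le40H_K(r)$.
\end{enumerate}
\end{lemma}

The link with estimation is the following standard use of Fano's inequality.

\begin{lemma}\label{fano}
Suppose that every finitely supported prior on $K$ has Bayes risk at most $r^2/100$ at noise level $\sigma$. Then $H_K(r)\le16r^2/\sigma^2$. In particular this holds if $r^2\ge100R_K(\sigma)$.
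\end{lemma}

\section{Theoretical Results}

\subsection{The structure of convex sets}
Local entropy can be small for two simple reasons: the set may have small dimension, or it may be covered by few balls. Our first theorem says that, for convex sets, a combination of these two reasons is the only possibility.

\begin{theorem}[Structure]\label{structure}
Let $K$ be a non-empty convex subset of a finite-dimensional Euclidean space, and let $r>0$. There are a linear subspace $E$ and a finite set $T\subset K$ such that
\[
K\subset T+E+25rB,\qquad \dim E+\log|T|\le C\,H_K(r).
\]
\end{theorem}

The constant depends neither on the ambient dimension nor on $\diam K/r$. By comparison, Lemma \ref{entropy}(b) gives a cover by balls whose log-cardinality is bounded by $H_K(r)$ times the number of dyadic scales between $r$ and $\diam K$.

Theorem \ref{structure} resembles the weak polynomial Freiman--Ruzsa theorem of \citet{GGMT}. That theorem says that a finite subset of $\mathbb Z^n$ with doubling constant $e^D\ge2$ has a fraction $e^{-CD}$ of its points in an affine subspace of dimension $CD$. Here sums are controlled only up to a Euclidean error, and the proof is different. It iterates the following step.

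\begin{lemma}\label{step}
There are universal constants $C_1$ and $L\ge2$ with the following property. If $K=-K$ is compact and convex and $H_K(r)\le D$, then some subspace $E$ with $\dim E\le C_1D$ satisfies $H_{P_E^\perp K}(Lr)\le D/2$.
\end{lemma}

The idea is to shrink a few directions of $K$ until a least favourable prior has small average posterior covariance in every direction. If the Bayes risk were still large, an average of posterior fluctuations would have more entropy at a finer scale than $K$ allows. Convexity is what keeps this average inside $K$. The averaging combines Maurey's empirical method with the Ornstein--Uhlenbeck smoothing familiar from the theory of $K$-convexity; see \citet{Pisier} for background.

Theorem \ref{structure} determines the minimax rate in terms of ordinary covers.

\begin{corollary}\label{formula}
For every non-empty convex $K$ and every $\sigma>0$, the risk $R_K(\sigma)$ is within universal constant factors of
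\[
\inf\big\{r^2+\sigma^2(\dim E+\log|T|):\ K\subset T+E+rB\big\},
\]
where $E$ ranges over subspaces, $T$ over finite sets and $r$ over $[0,\infty)$.
\end{corollary}

Thus a rate-optimal estimator keeps $P_EY$ and rounds $P_E^\perp Y$ to a finite set. For linear images of the $\ell_1$ ball, \citet{Zhang} obtained the minimax risk up to a logarithmic factor with a related estimator, which projects $P_E^\perp Y$ onto all of $P_E^\perp K$.

\subsection{From subspaces to a norm}
The error of a convex penalized estimator is controlled by the distance from the noise to a subdifferential of the penalty \citep{OH}. The next result provides a norm for which this distance is small on every member of a given list of subspaces. The weights are those used in Gaussian model selection \citep{BM}.

\begin{proposition}\label{norm}
Let $(S_i)$ be a countable family of subspaces of $V$ that includes $V$ itself, and suppose that $\sum_ie^{-L_i}\le1$. There is a norm $N$ on $V$ such that
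\[
\EE\dist^2\big(P\epsilon,\partial N(t)\big)\le6\dim S_i+8L_i+2\qquad\text{for all $i$ and all }t\in S_i .
\]
\end{proposition}

\subsection{Oracle property}
Applying Proposition \ref{norm} to the subspaces given by Theorem \ref{structure} at all scales produces one norm that serves every dilate of $K$ and every noise level.

\begin{theorem}[Norm penalties]\label{oracle}
For every design $X$ and every non-empty convex set $\mathcal B$ there is a norm $N$ on $V$ with the following properties. Let $a>0$, $\sigma>0$ and $\beta^*\in a\mathcal B$, and put $\bar R=R_{aK}(\sigma)+\sigma^2$.
\begin{enumerate}
\item[(i)] Every minimizer $\hat\beta$ of $\frac12\|Y-X\beta\|^2+\sigma N(X\beta)$ satisfies $\EE\|X(\hat\beta-\beta^*)\|^2\le C\bar R$.
\item[(ii)] Let $\lambda=4/\sqrt n$ and $x>0$, and suppose that $\bar R+\sigma^2x\le cn\sigma^2$. With probability at least $1-3e^{-x}$, every minimizer $\hat\beta$ of $\|Y-X\beta\|+\lambda N(X\beta)$ satisfies
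\[
\|X(\hat\beta-\beta^*)\|^2\le C(\bar R+\sigma^2x).
\]
\end{enumerate}
\end{theorem}

The estimator in (ii) uses neither $a$ nor $\sigma$. Some restriction on $\bar R/(n\sigma^2)$ is unavoidable there. Take $X=I_n$ and $\mathcal B=B$. If the error tended to zero with $\sigma$ at every $\theta\in\R^n$, then $Y$ itself would always be a minimizer, because limits of minimizers are minimizers. Its squared error is of order $n\sigma^2$ even when $a$ is tiny.

When the set is given, the restriction and the additive term $\sigma^2$ can both be removed. This is our main result.

\begin{theorem}[Pivotal minimax recovery]\label{main}
For every design $X$ and every non-empty convex set $\mathcal B$ there is a lower semicontinuous convex penalty $J:V\to[0,\infty]$, depending only on $X$ and $\mathcal B$, such that \eqref{obj} always has a solution and every measurable choice of solution satisfies
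\[
\sup_{\beta^*\in\mathcal B}\EE\|X(\hat\beta-\beta^*)\|^2\le C\,R_{X\mathcal B}(\sigma)\qquad\text{for all }\sigma>0 .
\]
\end{theorem}

For example, $\mathcal B$ may be the intersection of an $\ell_1$ ball and an $\ell_2$ ball, with arbitrarily correlated columns in $X$. The benchmark is the minimax risk for the design at hand. The estimator therefore obtains, up to a constant, whatever reduction in risk the correlations make possible.

\subsection{The role of convexity}
Theorem \ref{main} does not extend to star-shaped sets, even if the penalty may depend on $\sigma$.

\begin{proposition}\label{star}
Let $X=I_n$ with $n$ sufficiently large. There is a compact set $K$, star-shaped about the origin, with the following two properties. For all $\sigma>0$ we have $R_K(\sigma)\le C\sigma^2$. For all $0<\sigma\le4^{-n}/n$ and every proper convex $J$, any measurable solution of \eqref{obj} satisfies $\sup_{\theta\in K}\EE\|\hat\theta-\theta\|^2\ge cn\sigma^2$.
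\end{proposition}

\section{Construction of the Penalty}\label{construction}

The penalties in Theorems \ref{oracle} and \ref{main} are obtained in four steps, all carried out in $V$.

\begin{enumerate}
\item For each integer $k\ge1$ let $r_k=\inf\{r>0:H_K(r)\le k\}$, and discard $k$ if this set is empty. If $r_k>0$, apply Theorem \ref{structure} at scale $2r_k$ and put $\mathcal S_k=\{E+\R t:t\in T\}$. If $r_k=0$, let $\mathcal S_k$ consist of the linear span of $K$. In this case a comparison of volumes in a small relative ball of $K$ shows that $K$ has affine dimension at most $k/\log2$. In both cases:
\begin{equation}\label{models}
\begin{gathered}
\log|\mathcal S_k|\le C_2k,\qquad \dim S\le C_2k\quad(S\in\mathcal S_k),\\
\min_{S\in\mathcal S_k}\dist(t,S)\le50r_k\quad(t\in\overline K).
\end{gathered}
\end{equation}
\item Give the weight $(C_2+2)k$ to each member of $\mathcal S_k$ and the weight $1$ to $V$. Since $e^{-1}+\sum_{k\ge1}e^{-2k}<1$, Proposition \ref{norm} gives a norm $N$. This is the norm of Theorem \ref{oracle}.
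\item With $\lambda=4/\sqrt n$, define the $\alpha$-Lipschitz norms
\[
N_\alpha(t)=\inf_{w\in V}\{\lambda N(w)+\alpha\|t-w\|\}.
\]
Set
\[
J_0=\begin{cases}
N_\alpha,\quad \alpha^2=1-\dfrac{n-d}{16n}, &\text{if }n-d>\sqrt n,\\[2mm]
(1-\eta)N_1+2\eta\dist(\cdot,K),\quad \eta=\dfrac1{100\sqrt n},&\text{if }n-d\le\sqrt n .
\end{cases}
\]
\item Put $J(t)=J_0(t)$ if $\dist(t,K)\le\diam K$, and $J(t)=\infty$ otherwise. This is the penalty of Theorem \ref{main}.
\end{enumerate}

Adding $\|P_{\ker X}\beta\|$ to $N(X\beta)$ gives a norm on $\R^p$ and leaves the fitted values unchanged. Minimizers then lie in the row space of $X$, so equal columns receive equal coefficients. We make no claim about sparsity of $\hat\beta$.

The first two steps use fixed point and compactness arguments, and the resulting constants are large. An efficient algorithm should not be expected in this generality. \citet[Appendix G]{Neykov25} gives evidence, conditional on a low-degree conjecture, that nearly minimax estimation over some convex bodies is computationally hard.

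\section*{Appendix A: Proofs}

We write $\gamma$ for the standard Gaussian measure, $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\Ent$ for Shannon entropy. Besides Fano's inequality and Gaussian concentration, we use three classical results.

\emph{Transportation inequality} \citep{Talagrand}. The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\KL(\nu\|\gamma)$. For $G\sim\gamma$ in dimension $k$, a closed set $A$ and a square integrable random vector $Q$, this gives
\begin{gather}
\EE\dist^2(G,A)\le2\log\frac1{\gamma(A)},\qquad \int\|x\|^2d\nu\le2k+4\KL(\nu\|\gamma),\label{T2}\\
\EE\ip QG\le\big(2I(Q;G)\,\EE\|Q\|^2\big)^{1/2}.\label{corr}
\end{gather}
For \eqref{corr}, apply the inequality to the law of $G$ given $Q$ to get $\EE\|\EE[G|Q]\|^2\le2I(Q;G)$.

\emph{Logarithmic Sobolev inequality} \citep{Gross}. If $d\nu=f\,d\gamma$ with $f$ smooth and positive, then $\KL(\nu\|\gamma)\le\frac12\int\|\nabla\log f\|^2d\nu$.

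\emph{Fixed point theorem} \citep{Glicksberg}. Let $\mathcal X$ be a non-empty compact convex subset of a locally convex Hausdorff space. A correspondence from $\mathcal X$ to itself with closed graph and non-empty convex values has a fixed point.

\begin{proof}(Lemma \ref{entropy}.)
(a) If $r'<r$, shrink a set attaining $H_K(r)$ towards one of its points by the factor $r'/r$.

(b) Let $T_0=T$, and let $T_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $T_j$. Assign each point of $T_j$ to a point of $T_{j+1}$ within distance $2^{j+1}r$. Each cluster is $2^jr$-separated and has diameter at most $4\cdot2^jr$. Hence $\log|T_j|\le\log|T_{j+1}|+H_K(2^jr)$. The set $T_j$ is a single point once $2^jr>\diam T$.

(c) Let $x_1,\dots,x_m\in K$ be such that the points $Ax_i$ are distinct, $2r$-separated and of diameter at most $8r$. Let $K'$ be the convex hull of the $x_i$, so that $\diam AK'\le8r$. Let $T$ be a maximal $10r$-separated subset of $K'$. Consider the points
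\[
0.9\,x_i+0.1\,t\in K',\qquad 1\le i\le m,\quad t\in T .
\]
Two of them with the same $i$ are at distance at least $r$. If the indices $i$ differ, their images under $A$ are at distance at least $1.8r-0.8r=r$. So we have $m|T|$ points that are $r$-separated. At least $m$ of them lie within $10r$ of the same point of $T$. These have diameter at most $20r$, and (a) and (b) give $\log m\le5H_K(r)$.

(d) Take a $3r$-separated subset of $K\times K$ of diameter at most $12r$. Choose a maximal $r$-separated subset of each of its two coordinate projections. By (a) and (b), each has log-cardinality at most $4H_K(r)$. Rounding both coordinates to these subsets is injective, because $2\sqrt2<3$. Thus $H_{K\times K}(3r)\le8H_K(r)$. Now apply (c) to the map $(x,y)\mapsto(x-y)/2$ and rescale.
\end{proof}

\begin{proof}(Lemma \ref{fano}.)
Let $T$ attain $H_K(r)$. We may assume $|T|\ge2$. Let $\Theta$ be uniform on $T$. Since $\diam T\le4r$, we have $I(\Theta;\Theta+\sigma\epsilon)\le8r^2/\sigma^2$. By Markov's inequality, the point of $T$ nearest to the posterior mean differs from $\Theta$ with probability at most $0.04$. The binary entropy of $0.04$ is less than $\frac14\log2$. Fano's inequality therefore gives
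\[
\log|T|\le8r^2/\sigma^2+(0.25+0.04)\log|T|.\qedhere
\]
\end{proof}

The proof of Lemma \ref{step} uses the following coupling.

\begin{lemma}\label{coupling}
Let $\Theta$ be a bounded random vector and $W=\Theta+Z$, where $Z\sim\gamma$ is independent of $\Theta$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $W$. Put
\[
U=\Theta-\Theta',\qquad G=W-\Theta',\qquad M=\EE\Cov(\Theta|W),\qquad F=\tr M .
\]
Then $G\sim\gamma$, $\EE U=0$, $\EE\|U\|^2=2F$, $\EE[UG^T]=M$ and $I(U;G)\le F/2$.
\end{lemma}

\begin{proof}
The pair $(\Theta',W)$ has the same law as $(\Theta,W)$, so $G\sim\gamma$. Given $W$, the vector $U$ has mean zero and covariance $2\Cov(\Theta|W)$. Hence $\EE\|U\|^2=2F$ and $\EE[UG^T]=-\EE[U\Theta'^T]=M$.

Let $\phi$ be the standard Gaussian density and $q$ the density of $W$. Given $(\Theta,\Theta')=(x,x')$, the density of $W$ with respect to $N(x',I)$ is proportional to $\phi(w-x)/q(w)$. The gradient of its logarithm is
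\[
x-w-\nabla\log q(w)=x-\EE[\Theta|W=w].
\]
Apply the logarithmic Sobolev inequality and average over $(x,x')$. This gives
\[
I(U;G)\le I\big((\Theta,\Theta');G\big)\le\tfrac12\EE\|\Theta-\EE[\Theta|W]\|^2=F/2 .\qedhere
\]
\end{proof}

\begin{proof}(Lemma \ref{step}.)
If $H_K(r)=0$ we take $E=\{0\}$. So assume $D\ge\log2$. Let $\rho\le1/16000$ be the reciprocal of a large universal integer, to be fixed in Step 3. Rescale $K$ and $r$ together so that
\begin{equation}\label{scale}
2r=\rho^4\sqrt{\rho D}.
\end{equation}

\emph{Step 1: choice of a position.}
Choose $b$ with $K\subset bB$. Let $\mathcal G$ be the set of symmetric matrices $\Gamma$ with $(1+b^2/\rho^2)^{-1}I\preceq\Gamma\preceq I$. Let $\mathcal P$ be the set of probability measures on $K$, with the weak topology. Both sets are compact and convex. For $\xi\sim\mu\in\mathcal P$ and an independent $Z\sim\gamma$, put
\[
\Sigma(\Gamma,\mu)=\EE\Cov\big(\xi\,\big|\,\Gamma^{1/2}\xi+Z\big),\qquad\text{so that}\quad 0\preceq\Sigma(\Gamma,\mu)\preceq b^2I .
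\]
The map $\Sigma$ is jointly continuous. Indeed, along a convergent sequence the posterior means are bounded and converge pointwise, and the densities of the observation converge pointwise and hence in $L^1$.

The quantity $\tr(\Gamma\Sigma(\Gamma,\mu))$ is the Bayes risk for estimating $\Gamma^{1/2}\xi$, so it is concave in $\mu$. The fixed point theorem therefore applies on $\mathcal G\times\mathcal P$ to
\[
(\Gamma,\mu)\ \mapsto\ \big\{(I+\rho^{-2}\Sigma(\Gamma,\mu))^{-1}\big\}\times\arg\max_{\nu\in\mathcal P}\tr\big(\Gamma\Sigma(\Gamma,\nu)\big).
\]
Take a fixed point $(\Gamma,\mu)$, and put $A=\Gamma^{1/2}$, $K'=AK$ and $\Theta=A\xi$. In the notation of Lemma \ref{coupling},
\begin{equation}\label{fixed}
M=A\,\Sigma(\Gamma,\mu)A=\rho^2(I-\Gamma)\preceq\rho^2I .
\end{equation}
Moreover, $F=\tr M$ is the largest Bayes risk of any prior on $K'$ at noise level one. By Lemma \ref{entropy}(c), $H_{K'}(2r)\le5D$.

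We claim that $F\le\rho D$. Suppose, for a contradiction, that $F>\rho D$.

\emph{Step 2: averaging.}
Let $(U,G)$ be as in Lemma \ref{coupling}, and let $m=\rho^{-4}$. Take independent standard Gaussian vectors $G_0,Z_1,\dots,Z_m$, and put $G_i=\rho G_0+\sqrt{1-\rho^2}\,Z_i$. Given these vectors, draw $U_1,\dots,U_m$ independently, with $U_i$ following the law of $U$ given $G=G_i$. Each pair $(U_i,G_i)$ has the law of $(U,G)$, and the $U_i$ are independent and identically distributed given $G_0$. Since $K'$ is convex and symmetric,
\[
Q=\frac1{2m}\sum_{i=1}^mU_i\in K' .
\]
We have $\EE[G_0|G_i,U_i]=\rho G_i$. Together with conditional independence and data processing, this gives
\begin{equation}\label{Q1}
\EE\ip Q{G_0}=\frac{\rho F}2,\qquad I(Q;G_0)\le\sum_{i=1}^mI(U_i;G_0)\le\frac{mF}2 .
\end{equation}

Next expand $f(g)=\EE[U|G=g]$ in Hermite polynomials. Its constant term is zero, its linear term is $Mg$, and $\EE\|f(G)\|^2\le2F$. Passing from $f$ to $\EE[U_i|G_0]$ multiplies the term of degree $j$ by $\rho^j$. By \eqref{fixed},
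\[
\EE\big\|\EE[U_i|G_0]\big\|^2\le\rho^2\tr M^2+2\rho^4F\le3\rho^4F .
\]
Adding the conditional variance, we obtain
\begin{equation}\label{Q2}
\EE\|Q\|^2\le\tfrac14\big(3\rho^4F+2F/m\big)=\tfrac54\rho^4F .
\end{equation}

\emph{Step 3: comparison with the entropy at a fine scale.}
Put $s=\rho^4\sqrt F$. By \eqref{scale}, $s\ge2r$, so $H_{K'}(s)\le5D$. Fix a maximal $s$-separated subset of $K'$, and let $Q_0$ be its point nearest to $Q$, with a fixed rule for ties. Then $\|Q-Q_0\|\le s$, and \eqref{Q2} gives $\EE\|Q_0\|^2\le4\rho^4F$.

Let $\ell\ge0$ be the least integer with $\|Q_0\|\le2^\ell s$. Since $2^\ell\le1+2\|Q_0\|/s$, Jensen's inequality gives $\EE\ell\le\log_2(1+4\rho^{-2})$. By Lemma \ref{entropy}(a,b), given $\ell$ the vector $Q_0$ takes at most $e^{5D(\ell+2)}$ values. Comparison with the distribution $2^{-\ell-1}$ gives $\Ent(\ell)\le(\EE\ell+1)\log2$. As $D\ge\log2$, it follows that
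\[
I(Q_0;G_0)\le\Ent(Q_0)\le6D(\EE\ell+2)\le CD\log(1/\rho).
\]
Now apply \eqref{corr} to $Q-Q_0$, which is a function of $Q$, and to $Q_0$. By \eqref{Q1},
\[
\frac{\rho F}2\le s\sqrt{mF}+2\rho^2\sqrt{2F\Ent(Q_0)}\le\rho^2F+C\rho^2\sqrt{FD\log(1/\rho)} .
\]
Hence $F\le C\rho^2\log(1/\rho)D$, where $C$ does not depend on $\rho$. For a sufficiently small universal $\rho$ this contradicts $F>\rho D$. The claim is proved.

\emph{Step 4: the subspace.}
Let $E$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue less than $1/4$. By \eqref{fixed},
\[
\tfrac34\dim E\le\tr(I-\Gamma)=F/\rho^2\le D/\rho .
\]
With $r'=10\sqrt{\rho D}$, Lemma \ref{fano} gives $H_{K'}(r')\le1600\rho D$. The map $\frac12P_E^\perp A^{-1}$ has norm at most one and sends $K'$ onto $\frac12P_E^\perp K$. By Lemma \ref{entropy}(c),
\[
H_{P_E^\perp K}(4r')\le8000\rho D\le D/2 .
\]
Finally, $4r'=80\rho^{-4}r$ by \eqref{scale}. We take $L=80\rho^{-4}$ and $C_1=4/(3\rho)$.
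\end{proof}

\begin{proof}(Theorem \ref{structure}.)
Put $D=H_K(r)$. First suppose that $K$ is compact and symmetric. Start from $K_0=K$ and apply Lemma \ref{step} repeatedly, each time inside the orthogonal complement of the subspaces already chosen. We obtain mutually orthogonal subspaces $E_j$ and sets $K_{j+1}=P_{E_j}^\perp K_j$ with
\[
\dim E_j\le C_12^{-j}D,\qquad H_{K_j}(L^jr)\le2^{-j}D .
\]
The sum $E$ of the $E_j$ has dimension at most $2C_1D$. For every $j$ we have $P_E^\perp K=P_E^\perp K_j$, so Lemma \ref{entropy}(c) gives $H_{P_E^\perp K}(2L^jr)\le5\cdot2^{-j}D$. By Lemma \ref{entropy}(a,b), every $2r$-separated subset of $P_E^\perp K$ has log-cardinality at most
\[
\lceil\log_2L\rceil\sum_{j\ge0}5\cdot2^{-j}D\le CD .
\]

For general $K$, let $K^{(k)}$ be the convex hull of the first $k$ terms of a dense sequence in $K$. By Lemma \ref{entropy}(d), the compact symmetric set $K^{(k)}-K^{(k)}$ has local entropy at most $40D$ at scale $12r$. It contains a translate of $K^{(k)}$. The first part therefore gives a subspace $E^{(k)}$ of dimension at most $CD$ such that every $24r$-separated subset of $P_{E^{(k)}}^\perp K^{(k)}$ has log-cardinality at most $CD$.

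Along a subsequence the projections $P_{E^{(k)}}$ converge to some $P_E$, with $\dim E\le CD$. Any finite $25r$-separated subset of $P_E^\perp K$ is approximated, for large $k$ in the subsequence, by a $24r$-separated subset of $P_{E^{(k)}}^\perp K^{(k)}$ of the same size. So its log-cardinality is at most $CD$. Take a maximal such subset, and let $T$ contain one preimage in $K$ of each of its points.
\end{proof}

\begin{proof}(Corollary \ref{formula}.)
For any $r>10R_K(\sigma)^{1/2}$, Lemma \ref{fano} and Theorem \ref{structure} show that the infimum is at most $Cr^2$.

Conversely, suppose $K\subset T+E+rB$. Let $\hat t$ and $t_0$ be the points of $P_E^\perp T$ nearest to $P_E^\perp Y$ and $P_E^\perp\theta$, respectively. Expanding $\|P_E^\perp Y-\hat t\|^2\le\|P_E^\perp Y-t_0\|^2$ gives
\[
\|\hat t-t_0\|\le2r+2\sigma\max_{t\in P_E^\perp T,\ t\ne t_0}\frac{|\ip\epsilon{t-t_0}|}{\|t-t_0\|},
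\]
where an empty maximum is zero. The maximum has second moment at most $C\log|T|$. So $P_EY+\hat t$ has risk at most $\sigma^2\dim E+C(r^2+\sigma^2\log|T|)$.
\end{proof}

\begin{proof}(Proposition \ref{norm}.)
We work in $V$ and write $G=P\epsilon$. For a proper convex function $J$ put
\[
\delta(J,t)=\EE\dist^2(G,\partial J(t)),
\]
with the value $\infty$ if $\partial J(t)$ is empty. This functional has three properties.
\begin{enumerate}
\item[(P1)] It is convex in $J$, because $\partial(aJ_1+(1-a)J_2)(t)\supset a\,\partial J_1(t)+(1-a)\,\partial J_2(t)$.
\item[(P2)] If $J_k\to J$ locally uniformly and $t_k\to t$, then $\delta(J,t)\le\liminf\delta(J_k,t_k)$. This follows from Fatou's lemma, because limits of subgradients are subgradients.
\item[(P3)] We have $\dist^2(0,\partial J(t))\le\delta(J,t)$, by Jensen's inequality.
\end{enumerate}
Put $b_i=3\dim S_i+4L_i$, and let $b(t)=\min\{b_i:t\in S_i\}$. The minimum is attained because only finitely many $L_i$ lie below any given level. The function $b$ is bounded because $V$ is in the family.

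\emph{Step 1: a bound on average.}
Let $T\subset V$ be finite, and let $(\mu_t)_{t\in T}$ be a strictly positive probability vector. We find a convex $J$ with
\begin{equation}\label{average}
\sum_{t\in T}\mu_t\,\delta(J,t)\le\sum_{t\in T}\mu_t\,b(t).
\end{equation}
There are numbers $a_t$ such that the cells
\[
A_t=\{z:\ \ip zt-a_t\ge\ip z{t'}-a_{t'}\text{ for all }t'\in T\}
\]
satisfy $\gamma(A_t)=\mu_t$. This is semi-discrete optimal transport \citep{AHA}. Explicitly, one minimizes $\EE\max_t(\ip Gt-a_t)+\sum_t\mu_ta_t$, which is differentiable and is coercive modulo constant vectors. Let $J$ be the convex conjugate of $z\mapsto\max_t(\ip zt-a_t)$. Then $A_t\subset\partial J(t)$.

Partition $T$ into sets $T_i\subset S_i$ on which $b(t)=b_i$, and put $\pi_i=\sum_{t\in T_i}\mu_t$. Fix $i$ with $\pi_i>0$, and write $z=(x,y)\in S_i\times S_i^\perp$. For $t\in T_i$, the number $\ip zt-a_t$ depends only on $x$. For almost every $x$ it has a unique maximizer $t(x)$ in $T_i$. Consequently the whole slice of $\bigcup_{t\in T_i}A_t$ above $x$ lies in the single cell $A_{t(x)}$. Let $q(x)$ be the Gaussian measure of this slice in $S_i^\perp$. By \eqref{T2},
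\[
\delta(J,t(x))\le\dim S_i+\|x\|^2+2\log(1/q(x)).
\]
Consider the probability measure $d\nu=\pi_i^{-1}q\,d\gamma$ on $S_i$. Under $\nu$, the point $t(x)$ equals $t\in T_i$ with probability $\mu_t/\pi_i$. Also
\[
\KL(\nu\|\gamma)+\int\log(1/q)\,d\nu=\log(1/\pi_i),
\]
and both terms on the left are non-negative. Integrating with respect to $\nu$ and using \eqref{T2} again, we get
\[
\sum_{t\in T_i}\mu_t\,\delta(J,t)\le\pi_i\big(3\dim S_i+4\log(1/\pi_i)\big).
\]
Since $\sum_ie^{-L_i}\le1$, we have $\sum_i\pi_i\log(1/\pi_i)\le\sum_i\pi_iL_i$. Summing over $i$ proves \eqref{average}.

\emph{Step 2: a bound at each point of a finite set.}
Let $\mathcal C$ be the set of $v\in\R^T$ for which some proper convex $J$ has $\delta(J,t)\le v_t$ for all $t\in T$. It is non-empty, closed upwards and contained in $[0,\infty)^T$. By (P1) it is convex.

Suppose that $(b(t))_{t\in T}$ is not in the closure of $\mathcal C$. Then there is a non-zero $\mu\ge0$ with $\inf_{v\in\mathcal C}\sum_t\mu_tv_t>\sum_t\mu_tb(t)$. The inequality persists if we increase all the $\mu_t$ slightly, and this contradicts \eqref{average}. Hence for each $k\ge1$ some convex $J$ satisfies $\delta(J,t)\le b(t)+1/k$ on $T$.

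\emph{Step 3: passage to the limit.}
Take increasing finite sets $T^{(k)}$ containing $0$, whose union contains a dense subset of every $S_i$. Choose $J_k$ with $J_k(0)=0$ and $\delta(J_k,t)\le b(t)+1/k$ on $T^{(k)}$. Put $\Lambda=(\sup b+1)^{1/2}$. By (P3), $J_k$ has a subgradient of norm at most $\Lambda$ at each point of $T^{(k)}$. Therefore $J_k(t)\ge-\Lambda\|t\|$ on $V$, and $J_k(t)\le\Lambda\|t\|$ on $T^{(k)}$.

Every ball of $V$ lies in the convex hull of some $T^{(k)}$. So on each ball the functions $J_k$ are eventually uniformly bounded. A subsequence converges locally uniformly to a finite convex function $J$ with $J(0)=0$. By (P2),
\begin{equation}\label{allpoints}
\delta(J,t)\le b_i\qquad\text{for all $i$ and all }t\in S_i .
\end{equation}

\emph{Step 4: homogeneity and symmetry.}
For $s>0$, the function $t\mapsto J(st)/s$ has subdifferential $\partial J(st)$ at $t$, so it also satisfies \eqref{allpoints}. As $s\downarrow0$ it converges locally uniformly to the sublinear function $J'(0;\cdot)$. By (P2) this limit satisfies \eqref{allpoints}. So does its reflection, because $G$ is symmetric. By (P1), so does the seminorm $N^0(t)=\frac12\{J'(0;t)+J'(0;-t)\}$.

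Put $N=N^0+\|\cdot\|$. The set $\partial N(t)$ contains a translate of $\partial N^0(t)$ by a vector of norm at most one. Hence $\delta(N,t)\le2b_i+2$ on $S_i$.
\end{proof}

The next lemma is a version, for approximating vectors and general norms, of the basic inequality argument of \citet{Belloni}.

\begin{lemma}\label{basic}
Let $N$ be a norm on $V$, $t_0\in V$ and $\lambda=4/\sqrt n$. Suppose that $\|\theta-t_0\|\le b$, and put
\[
\Delta=\max\big\{\dist(0,\partial N(t_0)),\ \dist(P\epsilon,\partial N(t_0))\big\},\qquad\omega=b+\sigma\Delta .
\]
If $\frac34\sqrt n\le\|\epsilon\|\le\frac54\sqrt n$ and $\omega\le\sigma\sqrt n/8$, then every minimizer $w$ of $\|Y-t\|+\lambda N(t)$ over $V$ satisfies $\|w-\theta\|\le33\omega$.
\end{lemma}

\begin{proof}
Put $e=Y-t_0$, $u=e/\|e\|$, $h=w-t_0$ and $\zeta=4\omega/(\sigma\sqrt n)\le1/2$. We have $\frac12\sigma\sqrt n\le\|e\|\le\frac32\sigma\sqrt n$. Write
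\[
2Pu=\lambda\tau P\epsilon+\frac{2(\theta-t_0)}{\|e\|},\qquad \tau=\frac{2\sigma}{\lambda\|e\|}\in[0,1].
\]
By convexity, $\dist(\tau P\epsilon,\partial N(t_0))\le\Delta$. So both $0$ and $2Pu$ lie within $\zeta$ of $\lambda\,\partial N(t_0)$. Comparing the objective at $w$ and at $t_0$ gives
\[
\|e-h\|\le\|e\|-2\ip uh+\zeta\|h\|,\qquad\|e-h\|\le\|e\|+\zeta\|h\| .
\]
Since $\|e-h\|\ge\|e\|-\ip uh$, the first inequality yields $\ip uh\le\zeta\|h\|$. Squaring the second then yields $(1-\zeta^2)\|h\|^2\le4\zeta\|e\|\|h\|$. Hence $\|h\|\le32\omega$.
\end{proof}

\begin{proof}(Theorem \ref{oracle}.)
Let $N$ be the norm from Section \ref{construction}. Put $r=10\bar R^{1/2}$ and $k=\lceil1600\bar R/\sigma^2\rceil$. By Lemma \ref{fano}, $H_K(r/a)=H_{aK}(r)\le k$, so $ar_k\le r$. Subspaces are invariant under dilation. By \eqref{models} and Proposition \ref{norm}, there is therefore a non-random $t_0\in V$ with
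\[
\|\theta-t_0\|\le b:=500\bar R^{1/2},\qquad \EE\dist^2(P\epsilon,\partial N(t_0))\le C\bar R/\sigma^2 .
\]
Define $\Delta$ and $\omega$ as in Lemma \ref{basic}. The variable $\Delta$ is a $1$-Lipschitz function of $\epsilon$. By (P3) and Gaussian concentration,
\begin{equation}\label{omega}
\EE\omega^2\le C\bar R,\qquad\PP\big(\omega>C\bar R^{1/2}+\sigma\sqrt{2x}\big)\le e^{-x}.
\end{equation}

(i) The fitted vector is the proximal map of $\sigma N$ evaluated at $PY$. This map is $1$-Lipschitz, and it sends $t_0+\sigma v$ to $t_0$ for every $v\in\partial N(t_0)$. Hence $\|X\hat\beta-t_0\|\le\omega$ and $\|X\hat\beta-\theta\|\le2\omega$.

(ii) If the constant $c$ is small enough, the condition on $\|\epsilon\|$ in Lemma \ref{basic} fails with probability at most $2e^{-x}$, and the threshold in \eqref{omega} is at most $\sigma\sqrt n/8$. Lemma \ref{basic} completes the proof.
\end{proof}

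\begin{proof}(Theorem \ref{main}.)
Let $J_0$ and $J$ be as in Section \ref{construction}. The corresponding objectives are lower semicontinuous and coercive on $V$, so they have minimizers. Fix $\theta\in K$ and $\sigma>0$. Keep the notation $\bar R,k,b,\omega$ of the previous proof, with $a=1$. We first show that
\begin{equation}\label{goal}
\EE\sup_{\tilde\theta}\|\tilde\theta-\theta\|^2\le C\bar R,
\end{equation}
where $\tilde\theta$ ranges over the minimizers of $\|Y-t\|+J_0(t)$ on $V$.

\emph{Step 1: a bound valid at every noise level.}
Put $x=\|PY-\tilde\theta\|$ and $y=\|Y-PY\|$. Then $\|Y-\tilde\theta\|=(x^2+y^2)^{1/2}$ and $\EE y^4\le3\sigma^4(n-d)^2$.

Suppose $n-d>\sqrt n$. Then $y>0$ almost surely. Since $J_0$ is $\alpha$-Lipschitz, optimality gives $x/(x^2+y^2)^{1/2}\le\alpha$. Hence $x\le4y\sqrt{n/(n-d)}$.

Suppose $n-d\le\sqrt n$ and $x>0$. Move from $\tilde\theta$ to $(\tilde\theta+PY)/2$. The distance to $Y$ decreases by at least $x/2-y^2/x$. By convexity of $\dist(\cdot,K)$, the penalty increases by at most $(1-\eta)x/2+\eta\dist(PY,K)$. Since $\dist(PY,K)\le\sigma\|\epsilon\|$, we get $x^2\le2\sigma\|\epsilon\|x+2y^2/\eta$. Hence $x\le2\sigma\|\epsilon\|+y\sqrt{2/\eta}$.

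In both cases $\|\tilde\theta-\theta\|\le x+\sigma\|\epsilon\|$, and so
\begin{equation}\label{crude}
\EE\sup_{\tilde\theta}\|\tilde\theta-\theta\|^4\le Cn^2\sigma^4 .
\end{equation}
This proves \eqref{goal} when $\bar R>c_0n\sigma^2$, for any fixed $c_0>0$. From now on assume $\bar R\le c_0n\sigma^2$, with $c_0$ a small universal constant.

\emph{Step 2: a good event.}
Let $\Omega$ be the event on which
\begin{gather*}
\tfrac34\sqrt n\le\|\epsilon\|\le\tfrac54\sqrt n,\qquad\omega\le10^{-4}\sigma\sqrt n,\\
\|P_{S+S'}\epsilon\|\le\|\epsilon\|/16\quad\text{for all }S,S'\in\mathcal S_k,
\end{gather*}
and, if $n-d>\sqrt n$, also $y^2\ge\sigma^2(n-d)/4$. We have $k\le1601c_0n$. For small $c_0$, \eqref{models}, \eqref{omega} and Gaussian concentration give $\PP(\Omega^c)\le Ce^{-c\sqrt n}$. By \eqref{crude} and the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $C\sigma^2$ to \eqref{goal}.

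Work on $\Omega$, and let $w$ minimize $\|Y-t\|+\lambda N(t)$ over $V$. By Lemma \ref{basic}, $\|w-\theta\|\le33\omega$. Put $e=Y-w$ and $u=e/\|e\|$. Then
\[
0<\|e\|\le\tfrac32\sigma\sqrt n,\qquad\big\|u-\epsilon/\|\epsilon\|\big\|\le\frac{2\|w-\theta\|}{\sigma\|\epsilon\|}\le\frac1{16},
\]
and optimality gives $Pu\in\lambda\,\partial N(w)$. If $\alpha'\ge\|Pu\|$, then for all $t,w'\in V$ we have
\[
\lambda N(w')+\alpha'\|t-w'\|\ge\lambda N(w)+\ip{Pu}{t-w}.
\]
Since $N_{\alpha'}(w)\le\lambda N(w)$, this shows that
\begin{equation}\label{subgrad}
Pu\in\partial N_{\alpha'}(w)\qquad\text{whenever }\alpha'\ge\|Pu\| .
\end{equation}

\emph{Step 3: the case $n-d>\sqrt n$.}
Here $\|Pu\|^2=1-y^2/\|e\|^2\le1-(n-d)/(9n)\le\alpha^2$. By \eqref{subgrad}, $w$ minimizes $\|Y-t\|+N_\alpha(t)$. This function is strictly convex on $V$ because $y>0$. So $\tilde\theta=w$, and \eqref{goal} follows from \eqref{omega}.

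\emph{Step 4: the case $n-d\le\sqrt n$.}
For $t\in\overline K$, the vector $t-\theta$ lies within $2b$ of some $S+S'$ with $S,S'\in\mathcal S_k$. On $\Omega$ we thus have $\ip u{t-\theta}\le\frac18\|t-\theta\|+2b$, and so
\begin{equation}\label{orth}
\ip u{t-w}\le\tfrac18\|t-w\|+C\omega\qquad(t\in\overline K).
\end{equation}
Put
\[
h=\tilde\theta-w,\qquad z=\ip uh,\qquad\kappa=\dist(\tilde\theta,K),\qquad g=\|e-h\|-\|e\|+z .
\]
Compare the objective at $\tilde\theta$ and at $w$, using \eqref{subgrad} with $\alpha'=1$. This gives
\[
0\le g\le\eta\big(z-2\kappa+2\dist(w,K)\big).
\]
Since $\dist(\cdot,K)$ is $1$-Lipschitz, we deduce that $g\le3\eta\|h\|$. We also deduce that $0\le2\kappa\le z+66\omega$. Apply \eqref{orth} to the point of $\overline K$ nearest to $\tilde\theta$:
\[
z\le\kappa+\tfrac18(\|h\|+\kappa)+C\omega\le\tfrac9{16}z+\tfrac18\|h\|+C\omega .
\]
Together with $z\ge-66\omega$, this gives $|z|\le\frac27\|h\|+C\omega$. On the other hand,
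\[
\|h\|^2-z^2=g\big(\|e-h\|+\|e\|-z\big)\le6\eta\|h\|(\|e\|+\|h\|)\le0.09\,\sigma\|h\|+0.06\,\|h\|^2 .
\]
The last two bounds imply $\|h\|\le C(\omega+\sigma)$. Again \eqref{goal} follows from \eqref{omega}.

\emph{Step 5: removing the term $\sigma^2$.}
Let $\hat\theta$ minimize $\|Y-t\|+J(t)$. Then $\|\hat\theta-\theta\|\le2\diam K$. If some $\tilde\theta$ satisfies $\dist(\tilde\theta,K)\le\diam K$, then $\hat\theta$ is itself one of the minimizers $\tilde\theta$. Otherwise every $\tilde\theta$ satisfies $\|\tilde\theta-\theta\|>\diam K\ge\frac12\|\hat\theta-\theta\|$. By \eqref{goal},
\[
\EE\|\hat\theta-\theta\|^2\le C\min\big\{(\diam K)^2,\ R_K(\sigma)+\sigma^2\big\}.
\]
If $R_K(\sigma)\ge\sigma^2/2400$, the second entry is at most $CR_K(\sigma)$. Otherwise Lemma \ref{fano} gives $H_K(r)<\log2$ for all $r$ slightly larger than $10R_K(\sigma)^{1/2}$. Then the first entry is at most $100R_K(\sigma)$.
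\end{proof}

\begin{proof}(Proposition \ref{star}.)
For $s=(s_2,\dots,s_n)\in\{-1,1\}^{n-1}$, put $v_s=(1,s_24^{-2},\dots,s_n4^{-n})$. Let $K$ be the union of the segments $[0,v_s]$.

\emph{Upper bound.}
Consider an $r$-separated subset of $K$ of diameter at most $4r$, and let $a$ be the largest first coordinate among its points. All its points have the same sign in each coordinate $i$ with $a4^{-i}>4r$. The coordinates with $a4^{-i}\le r/16$ contribute less than $r/4$ to any distance. At most three coordinates $i\ge2$ remain. If two points have the same signs in these coordinates, and their first coordinates differ by at most $r/2$, then they are less than $r$ apart. So $H_K(r)\le\log72$ for every $r$.

By Lemma \ref{entropy}(b), a maximal $\sigma$-separated set $T\subset K$ has at most $72^{j+2}$ points in any ball of radius $2^j\sigma$, $j\ge0$. Choose $t_0\in T$ within $\sigma$ of $\theta$. A point $t$ with $\|t-t_0\|\ge4\sigma$ is at least as close to $Y$ as $t_0$ with probability at most $\exp\{-\|t-t_0\|^2/(32\sigma^2)\}$. Summing over dyadic shells shows that the point of $T$ nearest to $Y$ has risk at most $C\sigma^2$.

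\emph{Lower bound.}
Let $\kappa=1/100$, and suppose that the risk is at most $\kappa^3n\sigma^2$ at every $v_s$. Take $s$ uniformly distributed and $Y=v_s+\sigma\epsilon$. Call $(s,\epsilon)$ good if
\[
\|\hat\theta-v_s\|\le\kappa\sigma\sqrt n\qquad\text{and}\qquad\tfrac12\sqrt n\le\|\epsilon\|\le2\sqrt n .
\]
For large $n$ this has probability at least $1-2\kappa$. For a good pair, the vector $u=(Y-\hat\theta)/\|Y-\hat\theta\|$ belongs to $\partial J(\hat\theta)$, and $q=u-\epsilon/\|\epsilon\|$ has norm at most $4\kappa$. Set $q=0$ for the other pairs.

Fix $i\ge2$. Let primes refer to the pair obtained by reversing the sign $s_i$ and replacing $\epsilon$ by $-\epsilon$. This pair has the same law as $(s,\epsilon)$. If both pairs are good, monotonicity of $\partial J$ gives
\[
0\le\ip{u-u'}{\hat\theta-\hat\theta'}\le2\cdot4^{-i}s_i(u_i-u_i')+4\kappa\sigma\sqrt n .
\]
Since $\sigma\le4^{-n}/n$, we get $s_i(u_i-u_i')\ge-1/(2\sqrt n)$. But $u-u'=2\epsilon/\|\epsilon\|+q-q'$. If also $s_i\epsilon_i\le-1$, it follows that $|q_i-q_i'|\ge1/(2\sqrt n)$.

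These conditions hold together with probability at least $0.15-4\kappa\ge0.1$. Hence $4\EE q_i^2\ge\EE(q_i-q_i')^2\ge1/(40n)$. Summing over $i$ gives $16\kappa^2\ge(n-1)/(160n)$, which is false for $n\ge2$.
\end{proof}

\end{document}
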